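# A Short Proof of Convergence for Amplitude Based Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Ma, Xu and Maleki on AMP.A, a message passing algorithm for complex phase retrieval. The theorem says that with more than $\frac{64}{\pi^2}-4$ noiseless measurements per unknown, the state evolution converges to exact recovery from an arbitrarily small nonzero correlation. Its original proof takes about twenty-five pages. We prove the full statement with three short calculus lemmas. Two observations do most of the work: (i) the inequality that determines the threshold follows from the concavity of one function that vanishes at both ends of $[0,1]$; (ii) one estimate, valid at every step after the first, yields a scalar Lyapunov function. The only numerical input is $9.5<\pi^2<10$.

## 1. Motivation

In noiseless phase retrieval, a vector $\boldsymbol x_*\in\mathbb C^n$ must be found, up to a global phase, from

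$$
y_a=|(\boldsymbol A\boldsymbol x_*)_a|,\qquad a=1,\dots,m.
$$

Here $\boldsymbol A$ has independent $\mathcal{CN}(0,1/m)$ entries. Early guarantees for convex methods (Candès et al., 2013) and gradient methods (Candès et al., 2015) left the constants in the sample size unspecified. Approximate message passing (AMP) allows exact constants (Donoho et al., 2009; Bayati & Montanari, 2011; Rangan, 2011). When $m,n\to\infty$ with $m/n\to\delta$, its iterates are described by a deterministic recursion, the state evolution (SE).

Ma, Xu and Maleki (2018a) introduced the algorithm AMP.A. Their main result, Theorem 2 of that paper, is that its SE converges to exact recovery when $\delta>\frac{64}{\pi^2}-4$. The SE has two coordinates, which need not move monotonically. The only earlier proof we know is in Section 4.3 of Ma et al. (2018b). It studies the fixed points of each coordinate map, compares two implicitly defined nullclines through estimates on elliptic integrals, and treats several regions of the plane separately. This raises two questions.

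- **Q.1** Is there a simple reason why the constant $\frac{64}{\pi^2}-4$, which is computed at zero correlation, suffices at every correlation?
- **Q.2** Can the non-monotone trajectory be controlled by a single estimate?

Lemma 2 answers Q.1, and Lemma 3 answers Q.2.

We keep part of the strategy of Ma et al. (2018b). Lemma 2 is a form of their nullcline comparison. The idea of bounding the next variance by the larger of the current variance and the height of the nullcline, after excluding states of small variance, is also theirs. Our contribution is the concavity proof of Lemma 2, the monotonicity proof of Lemma 3, and the uniform factor in Lemma 3 that makes the passage to the limit immediate. No lemma of either paper is assumed.

Related analyses concern other recursions. Chandrasekher et al. (2021) treat alternating minimization and subgradient descent. Chen et al. (2026) treat Bayes-optimal AMP for real signals, whose SE is one-dimensional.

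## 2. AMP.A and its state evolution

Let $g(p,y)=yp/|p|-p$, applied entrywise, and let $d_t=\frac1m\sum_a\frac{y_a}{2|p_a^t|}-1$. AMP.A is the iteration

$$
\boldsymbol p^t=\boldsymbol A\boldsymbol x^t-\tfrac2\delta\, g(\boldsymbol p^{t-1},\boldsymbol y),\qquad
\boldsymbol x^{t+1}=2\big[-d_t\boldsymbol x^t+\boldsymbol A^{\mathrm H}g(\boldsymbol p^t,\boldsymbol y)\big].
$$

Its SE records the coefficient $\alpha_t$ of the signal in $\boldsymbol x^t$ and the variance $\sigma_t^2$ of the remainder.

**Definition 1.** Given $(\alpha_0,\sigma_0^2)\in\mathbb C\times[0,\infty)$ with $\alpha_0\ne0$, the noiseless SE is

$$
\alpha_{t+1}=\psi_1(\alpha_t,\sigma_t^2),\qquad \sigma_{t+1}^2=\psi_2(\alpha_t,\sigma_t^2),
$$

where

$$
\begin{aligned}
\psi_1(\alpha,\sigma^2)&=\int_0^{\pi/2}\frac{\alpha\sin^2\theta}{\sqrt{|\alpha|^2\sin^2\theta+\sigma^2}}\,d\theta,\\
\psi_2(\alpha,\sigma^2)&=\frac4\delta\left(|\alpha|^2+\sigma^2+1-\int_0^{\pi/2}\frac{2|\alpha|^2\sin^2\theta+\sigma^2}{\sqrt{|\alpha|^2\sin^2\theta+\sigma^2}}\,d\theta\right).
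\end{aligned}
$$

Theorem 1 of Ma et al. (2018a) identifies $(1-|\alpha_t|)^2+\sigma_t^2$ with the limiting mean square error of a smoothed AMP.A initialized independently of $\boldsymbol A$. That theorem, and their theorems on local convergence and noise sensitivity, are separate results that we neither use nor reprove. Everything below follows from Definition 1.

## 3. Main result for the SE mapping

Put $\delta_{\mathrm{AMP}}=\frac{64}{\pi^2}-4$.

**Theorem 1 (convergence of SE; Theorem 2 of Ma et al., 2018a).** *Let $\delta>\delta_{\mathrm{AMP}}$, $0<|\alpha_0|\le1$ and $0\le\sigma_0^2\le1$. Then the noiseless SE satisfies*

$$
\lim_{t\to\infty}|\alpha_t|=1\qquad\text{and}\qquad\lim_{t\to\infty}\sigma_t^2=0.
$$

Two comments on the hypotheses may be useful.

1. The proof needs only $\alpha_0\neq0$ and $|\alpha_0|^2+\sigma_0^2\le\pi^2/4$. It therefore covers a larger set of initial states than the one stated.
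2. The value $\delta_{\mathrm{AMP}}$ is exactly the one at which the concave function in Section 4.4 vanishes at zero correlation. That function vanishes at full correlation automatically, and concavity gives its sign in between.

## 4. Proof of the main result

### 4.1 Roadmap of the proof

The SE preserves the phase of $\alpha_t$, and the evolution of $(|\alpha_t|,\sigma_t^2)$ does not depend on that phase. We therefore take $\alpha_0>0$. Write $v=\sigma^2$, and set

$$
c=\frac4{\delta_{\mathrm{AMP}}}=\frac{\pi^2}{16-\pi^2},\qquad q=\sqrt{\frac{\delta_{\mathrm{AMP}}}{\delta}}\in(0,1).
$$

Then $4/\delta=q^2c$, and

$$
c\Big(1-\frac{\pi^2}{16}\Big)=\frac{\pi^2}{16},\qquad 1<c<\frac53. \tag{1}
$$

For $s\in[0,1]$ define

$$
E(s)=\int_0^{\pi/2}\sqrt{1-s\cos^2\theta}\,d\theta,\qquad
G(s)=\int_0^{\pi/2}\frac{\sin^2\theta\,d\theta}{\sqrt{1-s\cos^2\theta}},\qquad
F=\frac{E+sG}{2}.
$$

Both integrands are bounded by $1$, so these functions are continuous on $[0,1]$ and $E\le\pi/2$. Direct evaluation gives

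$$
F(0)=G(0)=\frac\pi4,\qquad F(1)=G(1)=1.
$$

To a state $(\alpha,v)$ with $\alpha>0$ and $v\ge0$ we attach the coordinates

$$
r=\sqrt{\alpha^2+v},\qquad s=\frac{\alpha^2}{r^2}\in(0,1].
$$

Since $\alpha^2\sin^2\theta+v=r^2(1-s\cos^2\theta)$, Definition 1 becomes

$$
\psi_1=\sqrt s\,G(s),\qquad \psi_2=q^2c\,L,\qquad\text{where}\quad L(\alpha,v)=1+r^2-2rF(s). \tag{2}
$$

**Lemma 1 (properties of $F$ and $G$).** *On $[0,1)$, the functions $F$ and $G$ are power series with positive coefficients, and*

$$
4F'=G,\qquad F-G=s(1-s)G',\qquad (1-s)G''\le\tfrac34G'. \tag{3}
$$

In particular, $F$ and $G$ increase from $\pi/4$ to $1$, and both $F$ and $F^2$ are convex. Bounding $F^2$ by its chord and using (1), we obtain

$$
cL=c\big[(r-F)^2+1-F^2\big]\ge c(1-F^2)\ge\frac{\pi^2}{16}(1-s)\ge0. \tag{4}
$$

The nullcline $\psi_1(\alpha,v)=\alpha$ is the curve $r=G(s)$. Its points are $\big(\sqrt s\,G(s),N(s)\big)$, where

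$$
N(s)=(1-s)G(s)^2=\left(\int_0^{\pi/2}\sin^2\theta\,\sqrt{\frac{1-s}{1-s\cos^2\theta}}\,d\theta\right)^2 .
$$

The integrand decreases in $s$, so $N$ decreases from $\pi^2/16$ to $0$.

**Lemma 2 (bound on the nullcline).** *On $[0,1]$ we have $c\,(1+G^2-2FG)\le N$.*

**Lemma 3 (one-step bound).** *Let $\bar s\in(0,1]$, $\alpha=\sqrt{\bar s}\,G(\bar s)$ and $u=N(\bar s)$. If $0\le v\le5/3$ and $\sqrt{\alpha^2+v}\ge q\pi/4$, then*

$$
\psi_2(\alpha,v)\le q\max\{u,v\}.
$$

We first deduce the theorem and then prove the three lemmas in order.

### 4.2 Proof of Theorem 1

Let $(r_t,s_t)$ be the coordinates of $(\alpha_t,v_t)$. By (2),

$$
\alpha_{t+1}=\sqrt{s_t}\,G(s_t)\in(0,1]\qquad(t\ge0).
$$

Let $u_{t+1}=N(s_t)$, which is the height of the nullcline above $\alpha_{t+1}$. Then

$$
\frac{u_{t+1}}{\alpha_{t+1}^2}=\frac{1-s_t}{s_t}=\frac{v_t}{\alpha_t^2}. \tag{5}
$$

We will show that $W_t=\max\{u_t,v_t\}$, defined for $t\ge1$, is nonincreasing and tends to zero.

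*1) Initial bounds.* We have $r_0\le\sqrt2<\pi/2\le2F(s_0)$, so $L(\alpha_0,v_0)\le1$ and $v_1\le c$. Also $u_1\le\pi^2/16$. Hence $W_1\le5/3$. By (2) and (4), for every $t\ge0$,

$$
r_{t+1}^2=\alpha_{t+1}^2+v_{t+1}\ge\frac{\pi^2}{16}s_t+q^2\frac{\pi^2}{16}(1-s_t)\ge\Big(\frac{q\pi}4\Big)^2. \tag{6}
$$

*2) Monotonicity.* Let $t\ge1$. If $s_t\ge s_{t-1}$, then $u_{t+1}\le u_t$ because $N$ decreases. If $s_t<s_{t-1}$, then $\alpha_{t+1}\le\alpha_t$, and (5) gives $u_{t+1}\le v_t$. In both cases $u_{t+1}\le W_t$.

If $W_t\le5/3$, then (6) and Lemma 3, with $\bar s=s_{t-1}$, give $v_{t+1}\le qW_t$. By induction,

$$
v_{t+1}\le qW_t\qquad\text{and}\qquad W_{t+1}\le W_t\qquad(t\ge1). \tag{7}
$$

*3) The limit.* Let $W=\lim_tW_t$, and suppose that $W>0$. By (7), $\limsup_t v_t\le qW<W$. Hence $u_t=W_t$ for all large $t$, and (5) gives

$$
\limsup_{t\to\infty}\frac{\alpha_t^2}{\alpha_{t+1}^2}=\limsup_{t\to\infty}\frac{v_t}{u_{t+1}}\le q<1.
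$$

This forces $\alpha_t\to\infty$, contradicting $\alpha_t\le1$.

Thus $W=0$, and $\sigma_t^2=v_t\to0$. Moreover $\frac{\pi^2}{16}(1-s_t)\le u_{t+1}\to0$. Therefore $s_t\to1$ and $\alpha_{t+1}=\sqrt{s_t}\,G(s_t)\to1$. ∎

### 4.3 Proof of Lemma 1

The two expansions are classical. The function $\rho\mapsto\rho G(\rho^2)$ is that of Haagerup (1987), and $\frac4\pi F$ is the Gauss–Kummer series. We derive them for completeness.

Let $b_k=4^{-k}\binom{2k}{k}$, so that $b_{k+1}=\frac{2k+1}{2k+2}b_k$. The binomial series and Wallis' integral read

$$
(1-z)^{-1/2}=\sum_{k\ge0}b_kz^k,\qquad
(1-z)^{1/2}=\sum_{k\ge0}\frac{b_kz^k}{1-2k},\qquad
\int_0^{\pi/2}\cos^{2k}\theta\,d\theta=\frac\pi2b_k.
$$

Integrate term by term, using $\sin^2\theta=1-\cos^2\theta$. With $G_{-1}=0$, the coefficients of $s^k$ in $E$, $G$ and $F$ are

$$
E_k=\frac\pi2\frac{b_k^2}{1-2k},\qquad
G_k=\frac\pi4\frac{b_k^2}{k+1},\qquad
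F_k=\frac{E_k+G_{k-1}}2=\frac\pi4\frac{b_k^2}{(2k-1)^2}.
$$

Thus $F_k,G_k>0$, and

$$
G_{k-1}=4kF_k,\qquad (k+1)G_k=(2k-1)^2F_k.
$$

The first relation says that $G=4F'$. Together they give $(k+1)G_k-(k-1)G_{k-1}=F_k$, which says that $G+s(1-s)G'=F$.

Finally, $(k+1)G_{k+1}=\frac{(2k+1)^2}{4(k+2)}G_k$. For $k\ge1$, the coefficient of $s^{k-1}$ in $\frac34G'-(1-s)G''$ is therefore

$$
k\Big[\big(k-\tfrac14\big)G_k-(k+1)G_{k+1}\Big]=\frac{3k(k-1)}{4(k+2)}\,G_k\ge0.
$$

This proves (3). ∎

### 4.4 Proof of Lemma 2

Let

$$
P=(1-s)G^2-c\,(1+G^2-2FG).
$$

This function is continuous on $[0,1]$. We have $P(1)=0$, and $P(0)=0$ by (1). So it suffices to show that $P$ is concave.

On $(0,1)$, the identity $4F'=G$ gives

$$
P'=\Big(\frac c2-1\Big)G^2+2(1-s)GG'+2c(F-G)G'.
$$

Differentiate again. The two identities in (3), followed by the inequality in (3), give

$$
\begin{aligned}
P''&=\Big(\frac{3c}2-4\Big)GG'+2(1-s-c)(G')^2+2\,(G+csG')\,(1-s)G''\\
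&\le-\frac{5-3c}{2}\,GG'-\Big[2(c-1)(1-s)+\frac{cs}2\Big](G')^2.
\end{aligned}
$$

Both terms in the last line are nonpositive, since $G,G'>0$ and $1<c<5/3$. ∎

### 4.5 Proof of Lemma 3

The state $(\alpha,u)$ has coordinates $r=G(\bar s)\ge\pi/4$ and $s=\bar s$. Lemma 2 therefore says that

$$
cL(\alpha,u)\le u. \tag{8}
$$

We keep $\alpha\in(0,1]$ fixed and move the variance from $u$ to $v$. Along this segment $L$ is continuous and $s=\alpha^2/r^2$. Wherever the variance is positive, the identity $4F'=G$ gives

$$
\frac{\partial L}{\partial r}=2r-2F+4sF'=2r-E. \tag{9}
$$

*Case $v\ge u$.* Consider a state $(\alpha,w)$ with $0<w\le5/3$. The triangle inequality for integrals in $\mathbb R^2$ gives

$$
rE=\int_0^{\pi/2}\big\|(\alpha\sin\theta,\sqrt w)\big\|\,d\theta\ge\Big\|\Big(\alpha,\frac\pi2\sqrt w\Big)\Big\|.
$$

Consequently,

$$
r^4=\alpha^4+(2\alpha^2+w)w\le\alpha^2+\frac{11}3w\le\frac{25}{16}\Big(\alpha^2+\frac{\pi^2}4w\Big)\le\frac{25}{16}r^2E^2.
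$$

So $E\ge\frac45r$, and (9) gives

$$
\frac{\partial L}{\partial w}=1-\frac E{2r}\le\frac35<\frac1c.
$$

Integrating from $u$ to $v$ and using (8), we get $cL(\alpha,v)\le v$. Hence $\psi_2(\alpha,v)\le q^2v\le qv$.

*Case $v<u$.* We claim that the continuous function

$$
M=\min\{1,4r/\pi\}\cdot L
$$

is nondecreasing in $r$. For $r\ge\pi/4$ this follows from (9), because $E\le\pi/2$. For $r\le\pi/4$, convexity of $F$ gives $F-sF'\le F(0)=\pi/4$, and so

$$
\frac{\partial(rL)}{\partial r}=1+3r^2-4r(F-sF')\ge1+3r^2-\pi r>0.
$$

The last inequality holds because $\pi^2<12$. This proves the claim.

At $(\alpha,v)$ the factor $\min\{1,4r/\pi\}$ is at least $q$ by hypothesis. At $(\alpha,u)$ it equals $1$. Since $L\ge0$ by (4),

$$
qL(\alpha,v)\le M(\alpha,v)\le M(\alpha,u)=L(\alpha,u).
$$

Multiplying by $qc$ and using (8) gives $\psi_2(\alpha,v)\le qu$. ∎

## 5. Future work

At $\delta=\delta_{\mathrm{AMP}}$ the argument still shows that $W_t$ is nonincreasing. The last step uses $q<1$, however, so convergence at the threshold itself needs a further argument. It would also be useful to know whether the same method shortens the analysis of real-valued AMP.A in Ma et al. (2018b), or describes the basin of attraction for $2<\delta<\delta_{\mathrm{AMP}}$.

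## References

Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 57(2), 2011.

Candès, E. J., Li, X., and Soltanolkotabi, M. Phase retrieval via Wirtinger flow: Theory and algorithms. *IEEE Transactions on Information Theory*, 61(4), 2015.

Candès, E. J., Strohmer, T., and Voroninski, V. PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming. *Communications on Pure and Applied Mathematics*, 66(8), 2013.

Chandrasekher, K. A., Pananjady, A., and Thrampoulidis, C. Sharp global convergence guarantees for iterative nonconvex optimization: A Gaussian process perspective. arXiv:2109.09859, 2021.

Chen, Y., Shen, Y., and Xu, X. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.

Donoho, D. L., Maleki, A., and Montanari, A. Message-passing algorithms for compressed sensing. *Proceedings of the National Academy of Sciences*, 106(45), 2009.

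Haagerup, U. A new upper bound for the complex Grothendieck constant. *Israel Journal of Mathematics*, 60(2), 1987.

Ma, J., Xu, J., and Maleki, A. Approximate message passing for amplitude based optimization. *Proceedings of the 35th International Conference on Machine Learning*, PMLR 80:3365–3374, 2018a. arXiv:1806.03276.

Ma, J., Xu, J., and Maleki, A. Optimization-based AMP for phase retrieval: The impact of initialization and $\ell_2$-regularization. arXiv:1801.01170, 2018b.

Rangan, S. Generalized approximate message passing for estimation with random linear mixing. *IEEE International Symposium on Information Theory*, 2011.
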